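# Limits of Additive Complexity Bounds for Deep Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** The explicit guarantees of DeSalvo, Mohri and Syed for deep cascades rest on an additivity property: the Rademacher complexity of a product of two binary families is at most the sum of their complexities. We study how far this property extends when the product is replaced by an arbitrary function that is 1-Lipschitz in each argument. It fails already for two three-valued families, by a factor above 1.056, and by a factor above 1.017 for two standard families of soft conjunctions. We then show that a single five-point configuration is the only obstruction. For pairs of functions with values in a planar set $A$, additivity holds for all such combining functions and all increasing rescalings of the axes if and only if no point of $A$ has a point of $A$ in each of its four open quadrants. In particular, constant one holds at every depth when binary questions switch between 1-Lipschitz updates of a scalar score. In contrast, with sixteen inputs per node and combining functions that may depend on the sample point, the loss can be exponential in the depth.

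**Keywords:** decision trees, Rademacher complexity, contraction inequalities, lower bounds.

## 1 Introduction

A deep cascade is a decision tree whose node questions and leaf predictors come from rich function families. DeSalvo, Mohri and Syed [5] bound its generalization error in terms of the Rademacher complexity of each root-to-leaf path. To make the bound explicit, they split that complexity among the families along the path. Their Lemmas 1 and 2 show that complexity is subadditive, with constant one, under products of binary functions. For real-valued leaves, their Lemma 3 costs a factor of two.

All three lemmas are proved by rewriting the product through sums and differences and applying the scalar contraction principle. This suggests a common explanation. Call $\phi$ a *gate* if it is 1-Lipschitz in each argument. Is it always true that

$$\widehat{\mathfrak R}_S(\phi(F,G))\le \widehat{\mathfrak R}_S(F)+\widehat{\mathfrak R}_S(G)\,? \tag{1}$$

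The constant matters, since the inequality is applied once per node. If (1) held, the same path bound would be available for soft questions and for any Lipschitz rule that combines them.

We show that (1) is false. It fails even for the conjunction $uv/\max(u,v,\frac12)$ on $[0,1]^2$, which is monotone, commutative and associative, and which equals the product whenever one argument is 0 or 1.

In our counterexamples, the pair $(f(x),g(x))$ takes five values: the corners of a rectangle and one point inside it. Our main theorem shows that a point surrounded in this way is necessary. If the joint range contains none, then (1) holds for every gate. This covers a binary question paired with any real-valued family.

The closest earlier result is Maurer's vector contraction inequality [12], which extends the scalar principle of [10, 13]. It gives (1) with a factor 2, and a factor $\sqrt{2d}$ for $d$ inputs. Foster and Rakhlin [6] treat the $\ell_\infty$ norm using worst-case complexities and logarithmic factors. Chu and Raginsky [3] prove a chain rule up to universal constants. Kocabay et al. [9] apply Maurer's inequality along trees of Lipschitz operators. None of these results decides when constant one is attainable.

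Our proofs borrow from two other areas. The counterexample is modeled on Derrida's generalized random energy model [4] and its nonhierarchical version [2]. The positive result uses the classical noncrossing basis of Rumer, Teller and Weyl [14], with a leading-term argument of the kind used for the tropical Grassmannian [15]. The circular structure it requires is that of Kalmanson [7] and of Bandelt and Dress [1].

Section 2 fixes notation. Section 3 proves the lower bound and the matching characterization. Section 4 applies them to cascades.

## 2 Preliminaries

For a sample $S=(x_1,\dots,x_m)$ in a space $\mathcal X$ and a family $H$ of real-valued functions, let

$$\widehat{\mathfrak R}_S(H)=\frac1m\,\mathbb E_\sigma\sup_{h\in H}\sum_{i=1}^m\sigma_ih(x_i),$$

where $\sigma$ is uniform on $\Omega=\{-1,+1\}^m$. All families are nonempty and bounded on $S$. This quantity is unchanged by negating $H$ or adding a constant to it. It changes by at most $\epsilon$ if every function value is moved by at most $\epsilon$.

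A *gate* is a function $\phi\colon\mathbb R^d\to\mathbb R$ with $|\phi(a)-\phi(b)|\le\|a-b\|_1$. Any function satisfying this on a subset extends to a gate, by the formula $a\mapsto\inf_b\{\phi(b)+\|a-b\|_1\}$. We speak of *point-dependent gates* when a different gate $\phi_i$ may be used at each $x_i$.

Let $\mathcal P$ be a family of maps from $\mathcal X$ to a set $A\subseteq\mathbb R^d$, and let $F_j$ be the family of their $j$th coordinates. We denote by $C(A)$ the least $C\ge0$ such that

$$\widehat{\mathfrak R}_S(\phi\circ\mathcal P)\le C\sum_{j=1}^d\widehat{\mathfrak R}_S(F_j) \tag{2}$$

for all $\mathcal X$, $S$, $\mathcal P$ and all gates $\phi$. Replacing $\mathcal P$ by $F_1\times\dots\times F_d$ can only increase the left side. Hence our counterexamples also apply when the inputs of the gate are chosen independently.

A point of $A\subseteq\mathbb R^2$ is *surrounded* if each of the four open axis-parallel quadrants at that point meets $A$. A *rescaling* of $A$ is its image under $(s,t)\mapsto(\alpha(s),\beta(t))$, where $\alpha$ and $\beta$ are increasing bijections of $\mathbb R$. Rescaling does not affect whether a point is surrounded.

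## 3 Range-dependent Contraction Bounds

The following is our main result.

**Theorem 1.** *Let $A\subseteq\mathbb R^2$.*

*(a) If $A$ has a surrounded point, then $C(A')>1.056$ for some rescaling $A'$ of $A$. If $A$ has an interior point, then $C(A)>1.056$.*

*(b) If $A$ has no surrounded point, then $C(A')\le1$ for every rescaling $A'$ of $A$. This remains true for point-dependent gates.*

Part (b) applies to $\{0,1\}\times\mathbb R$, to the union of the two axes, and to the boundary of any convex set. The boundary of $[0,1]^2$, for instance, describes two soft questions of which at least one is fully decided at each point.

### 3.1 Pairs taking values in a set with a surrounded point

We first reduce the search for counterexamples to a calculation with two random variables.

**Lemma 1.** *Let $\phi$ be a gate with $\phi(0,0)=0$. Let $X$ and $Y$ be independent random variables with finitely many values, and put*

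$$Z=\phi(X,Y),\qquad \Gamma=\mathbb E Z^2-\tfrac12(\mathbb EZ)^2 .$$

*Suppose that $\kappa>0$ and $\Gamma>\kappa^2(\mathbb EX^2+\mathbb EY^2)$. Then there are a sample $S$ and a finite family $\mathcal P$ with values in $\{(0,0)\}\cup\operatorname{supp}(X,Y)$ such that*

$$\widehat{\mathfrak R}_S(\phi\circ\mathcal P)>\kappa\big(\widehat{\mathfrak R}_S(F_1)+\widehat{\mathfrak R}_S(F_2)\big).$$

*Proof.* Let $\bar\phi(s)=\mathbb E\,\phi(s,Y)$, and define $u,v,w\ge0$ by

$$u=|\mathbb EZ|,\qquad v^2=\operatorname{Var}\bar\phi(X),\qquad w^2=\mathbb E\big(Z-\bar\phi(X)\big)^2 .$$

Then $\Gamma=u^2/2+v^2+w^2$. For a large integer $n$, set

$$N_0=\lceil e^{nu^2/4}\rceil,\qquad N_1=\lceil e^{nv^2}\rceil,\qquad N_2=\lceil e^{nw^2}\rceil .$$

A random input point is a tuple $(K,X_1,\dots,X_{N_1},Y_1,\dots,Y_{N_2})$ of independent variables. Here $K$ is uniform on $\{1,\dots,N_0\}$, the $X_i$ are copies of $X$, and the $Y_j$ are copies of $Y$. Write $1_k$ for the indicator of $K=k$, and let

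$$\mathcal P=\big\{(1_kX_i,\ 1_kY_j)\colon k\le N_0,\ i\le N_1,\ j\le N_2\big\}.$$

The input space is finite. Fix $n$, and take samples of size $m\to\infty$ whose empirical distributions converge to the law just described. For any finite family $H$, the multivariate central limit theorem gives

$$\sqrt{N_0m}\ \widehat{\mathfrak R}_S(H)\longrightarrow\gamma(H):=\mathbb E\max_{h\in H}\xi(h),$$

where $\xi$ is the centered Gaussian process, linear in $h$, with covariance $N_0\,\mathbb E[hh']$. The expectations converge because the second moments are bounded. It therefore suffices to prove the strict inequality for $\gamma$.

The family $F_1$ has at most $N_0N_1$ elements, and $\xi$ has variance $\mathbb EX^2$ at each of them. The family $F_2$ is similar. The Gaussian maximal inequality and the Cauchy–Schwarz inequality give, as $n\to\infty$,

$$\begin{aligned}\frac{\gamma(F_1)+\gamma(F_2)}{\sqrt{2n}}&\le\sqrt{\mathbb EX^2\,(u^2/4+v^2)}+\sqrt{\mathbb EY^2\,(u^2/4+w^2)}+o(1)\\&\le\sqrt{(\mathbb EX^2+\mathbb EY^2)\,\Gamma}+o(1).\end{aligned}\tag{3}$$

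Since $\phi(0,0)=0$, the elements of $\phi\circ\mathcal P$ are $1_k\phi(X_i,Y_j)=a_k+b_{ki}+c_{kij}$, where

$$a_k=1_k\,\mathbb EZ,\qquad b_{ki}=1_k\big(\bar\phi(X_i)-\mathbb EZ\big),\qquad c_{kij}=1_k\big(\phi(X_i,Y_j)-\bar\phi(X_i)\big).$$

Each $b_{ki}$ has mean zero given $K$. Each $c_{kij}$ has mean zero given $(K,X_1,\dots,X_{N_1})$. Thus the three collections are mutually orthogonal, and their images under $\xi$ are independent collections. The same conditioning shows that:

- the $\xi(a_k)$ are independent with variance $u^2$;
- for fixed $k$, the $\xi(b_{ki})$ are independent with variance $v^2$;
- for fixed $(k,i)$, the $\xi(c_{kij})$ are independent with variance $w^2$.

Choose $k$ to maximize $\xi(a_k)$, then $i$ to maximize $\xi(b_{ki})$, and then $j$ to maximize $\xi(c_{kij})$. The expected maximum of $N$ independent standard Gaussians is asymptotic to $\sqrt{2\log N}$. Hence

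$$\frac{\gamma(\phi\circ\mathcal P)}{\sqrt{2n}}\ge u\cdot\frac u2+v\cdot v+w\cdot w-o(1)=\Gamma-o(1).\tag{4}$$

By hypothesis, $\Gamma>\kappa\sqrt{(\mathbb EX^2+\mathbb EY^2)\Gamma}$. The claim follows from (3) and (4) for large $n$. □

*Proof of Theorem 1(a).* Consider the gate

$$\phi(s,t)=\max(s+t,\ |s-t|).$$

Let $X$ and $Y$ each equal $5$ with probability $1/4$ and $-1$ otherwise. Then $Z$ equals $10$, $6$ and $0$ with probabilities $1/16$, $6/16$ and $9/16$. Therefore

$$\frac{\Gamma}{\mathbb EX^2+\mathbb EY^2}=\frac{79/4-\frac12(23/8)^2}{14}=\frac{1999}{1792}>1.056^2 .$$

Lemma 1 gives a family with values in

$$A_0=\{(0,0)\}\cup\{-1,5\}^2$$

that strictly violates (2) for $C=1.056$.

Suppose that $A$ has a surrounded point, and choose one point of $A$ in each of its quadrants. For any $\epsilon>0$, there is a rescaling that sends the surrounded point to the origin and sends the other four to within $\epsilon$, in each coordinate, of the corresponding corners of $A_0$. Replace each value of the violating family by the corresponding rescaled point. Each of the three complexities changes by at most $2\epsilon$, so the violation persists for small $\epsilon$.

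If $A$ has an interior point, it contains $a+\epsilon A_0$ for some $a$ and some $\epsilon>0$. Apply this affine map to the family and use the gate $b\mapsto\phi(b-a)$. All three complexities are multiplied by $\epsilon$. □

### 3.2 Pairs taking values in a set with no surrounded point

We prove part (b) through a result valid in every dimension. A cyclic sequence of real numbers is *unimodal* if, read from a suitable starting point, it is first nondecreasing and then nonincreasing. A set $A\subseteq\mathbb R^d$ is *circular* if each finite subset has a cyclic ordering in which all $d$ coordinates are unimodal. The starting point may differ between coordinates.

**Theorem 2.** *Let $\mathcal P$ be a family of maps into $\mathbb R^d$ such that $\{p(x_i)\colon p\in\mathcal P\}$ is circular for each $i$. Then, for any gates $\phi_1,\dots,\phi_m$,*

$$\frac1m\,\mathbb E_\sigma\sup_{p\in\mathcal P}\sum_{i=1}^m\sigma_i\phi_i(p(x_i))\le\sum_{j=1}^d\widehat{\mathfrak R}_S(F_j).$$

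The proof expresses an optimal assignment through lengths of matchings. For a real array $f=(f_{\omega,i})$ indexed by $\Omega\times\{1,\dots,m\}$, define

$$W(f)=\max_\pi\sum_{\omega,i}\pi(\omega)_i\,f_{\omega,i},$$

where $\pi$ ranges over the permutations of $\Omega$. For a tuple $M=(M_1,\dots,M_m)$ of perfect matchings of the set $\Omega$, define

$$L_M(f)=\sum_{i=1}^m\ \sum_{\{\omega,\omega'\}\in M_i}|f_{\omega,i}-f_{\omega',i}| .$$

**Lemma 2.** *Fix $m$ cyclic orderings of $\Omega$. There is a nonempty set $\mathcal M$ of tuples of perfect matchings, depending only on these orderings, such that every array $f$ satisfies*

$$W(f)\le\max_{M\in\mathcal M}L_M(f).$$

*Equality holds if, for each $i$, the column $f_{\cdot,i}$ is unimodal in the $i$th ordering.*

*Proof.* Introduce variables $z_{\omega,i}$ and consider the real polynomial

$$D=\det\Big[\prod_{i\colon\sigma_i=+1}z_{\omega,i}\Big]_{\omega,\sigma\in\Omega}.$$

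Give the squarefree monomial with variable set $J$ the weight

$$\sum_{(\omega,i)\in J}f_{\omega,i}-\sum_{(\omega,i)\notin J}f_{\omega,i}.$$

In the expansion of $D$, the permutation $\pi$ contributes the monomial with $J=\{(\omega,i)\colon\pi(\omega)_i=+1\}$. These monomials are distinct. Thus $W(f)$ is the largest weight of a monomial of $D$.

Let $U_i$ be the span of the squarefree monomials in the variables $z_{\cdot,i}$, so that $D\in U_1\otimes\dots\otimes U_m$. For a perfect matching $N$ of $\Omega$, with its edges oriented arbitrarily, let

$$P_{N,i}=\prod_{\{\omega,\omega'\}\in N}(z_{\omega,i}-z_{\omega',i}).$$

Let $V_i\subseteq U_i$ be the span of these polynomials.

Fix $i$, and pair the columns of the determinant that differ only in $\sigma_i$. On any such pair of columns, the minor in rows $\omega,\omega'$ equals $\pm(z_{\omega,i}-z_{\omega',i})$ times a monomial free of the variables $z_{\cdot,i}$. Laplace expansion along all these pairs shows that

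$$D\in U_1\otimes\dots\otimes V_i\otimes\dots\otimes U_m .$$

This holds for every $i$, so $D\in V_1\otimes\dots\otimes V_m$.

Place $\Omega$ on a circle in the $i$th ordering, and draw matchings as chords. The identity

$$(a-c)(b-e)=(a-b)(c-e)+(a-e)(b-c)$$

replaces two crossing chords by the two pairs of opposite sides of their quadrilateral. Each replacement strictly decreases the total Euclidean length. Hence $V_i$ is spanned by the $P_{N,i}$ with $N$ noncrossing, and we can write

$$D=\sum_{M\in\mathcal M}c_MP_M,\qquad P_M=\prod_{i=1}^mP_{M_i,i},\qquad c_M\ne0. \tag{5}$$

Here each $M_i$ is noncrossing in the $i$th ordering. This defines $\mathcal M$ independently of $f$.

A monomial of $P_M$ selects one endpoint of every edge. Its largest possible weight is $L_M(f)$, so (5) proves the inequality.

For equality, both sides are continuous in $f$, and unimodal sequences can be approximated by unimodal sequences with distinct values. We may therefore assume that each column has distinct entries. Then $P_M$ has a unique heaviest monomial, which selects the endpoint of larger value from each edge.

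We claim that this monomial determines $M$. Fix $i$ and visit the points of $\Omega$ in decreasing order of $f_{\cdot,i}$. By unimodality, the visited points always form an arc. Call a visited point *open* if its partner has not yet been visited.

When we arrive at an unselected point $\omega$, its partner is one of the open points. Walk from $\omega$ into the visited arc, and let $\omega'$ be the first open point met. If the partner of $\omega$ lay beyond $\omega'$, their chord would separate $\omega'$ from its own unvisited partner, and two chords would cross. So $\omega$ is matched to $\omega'$. This reconstructs $M_i$ and proves the claim.

Now choose $M\in\mathcal M$ maximizing $L_M(f)$. If its heaviest monomial occurred in another $P_{M'}$ of (5), it would also be heaviest there, contrary to the claim. It therefore survives in $D$, and $W(f)\ge L_M(f)$. □

*Proof of Theorem 2.* Choose any $p^\omega\in\mathcal P$ for each $\omega\in\Omega$, and set

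$$h_{\omega,i}=\phi_i(p^\omega(x_i)),\qquad f^j_{\omega,i}=p^\omega_j(x_i).$$

For each $i$, order $\Omega$ cyclically so that all the columns $f^1_{\cdot,i},\dots,f^d_{\cdot,i}$ are unimodal. This is possible by circularity, listing equal vectors consecutively.

The Lipschitz condition gives $L_M(h)\le\sum_jL_M(f^j)$ for every $M$. Applying the inequality of Lemma 2 to $h$ and the equality to each $f^j$, we obtain

$$\sum_{\omega,i}\omega_ih_{\omega,i}\le W(h)\le\sum_j\max_{M\in\mathcal M}L_M(f^j)=\sum_jW(f^j)\le m2^m\sum_j\widehat{\mathfrak R}_S(F_j).$$

The last step holds because a permutation uses each sign vector exactly once. Take the supremum over the choices $p^\omega$ and divide by $m2^m$. □

Theorem 1(b) now follows from Theorem 2 and the next lemma.

**Lemma 3.** *A planar set with no surrounded point is circular.*

*Proof.* We may assume that the set is finite. Choose a leftmost point $L$, a topmost point $T$, a rightmost point $R$ and a bottommost point $B$.

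The points whose open northwest quadrant is empty include $L$ and $T$, and any two of them are comparable in the coordinatewise order. Those between $L$ and $T$ therefore form a path from $L$ to $T$ that moves weakly up and to the right. The northeast, southeast and southwest quadrants similarly give monotone paths from $T$ to $R$, from $R$ to $B$, and from $B$ to $L$. Both coordinates are unimodal along the resulting closed walk.

The walk visits every point $p$. Indeed, $p$ has an empty quadrant, which by symmetry we take to be the northwest one. If $p$ is not on the first path, then $p\le L$ or $p\ge T$ coordinatewise. In the first case $p$ is leftmost and lies on the path from $B$ to $L$. In the second it is topmost and lies on the path from $T$ to $R$. Deleting repeated visits preserves unimodality and gives the required ordering. □

Theorem 1 also holds for Gaussian complexity. The proof of Lemma 1 is unchanged. For part (b), condition on the absolute values $r_i$ of the Gaussian multipliers, and apply Theorem 2 to the vectors $r_ip(x_i)$ and the gates $a\mapsto r_i\phi_i(a/r_i)$.

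### 3.3 Families taking a bounded number of values

If only the number of values of each family is prescribed, we obtain a complete answer for any number of inputs.

**Corollary 1.** *Let $d\ge2$ and $n_1,\dots,n_d\ge2$. Inequality (2) holds with $C=1$ for all point-dependent gates and all families $F_j$ with at most $n_j$ values if and only if $d=2$ and $\min(n_1,n_2)=2$.*

*Proof.* A planar set with at most two values in one coordinate has no surrounded point, so Theorem 1(b) applies. The set $A_0$ has three values in each coordinate, which settles the remaining cases with $d=2$.

For $d=3$, take $m=2$ and let each family consist of the two constants $\pm1$. Each has complexity $1/2$. On $\{\pm1\}^3$, use the gates $\phi_1(a,b,c)=a+bc$ and $\phi_2(a,b,c)=b+ac$. With $c=ab$ the outputs are $(2a,2b)$, so the combined complexity is at least $2>3/2$. For larger $d$, add singleton families. □

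## 4 Cascades

### 4.1 Binary node questions

Consider a path along which a leaf score is passed to the root, with each question selecting one of two updates. Let $I$ be an interval, let $H$ be a family of $I$-valued predictors, and let $Q_1,\dots,Q_d$ be families of $\{0,1\}$-valued questions. Fix 1-Lipschitz maps $\psi_{j,0},\psi_{j,1}\colon I\to I$, and assume that

$$\Delta_j=\sup_{y\in I}|\psi_{j,1}(y)-\psi_{j,0}(y)|<\infty .$$

Let $\mathcal H$ be the family of functions

$$x\mapsto\big(\psi_{1,q_1(x)}\circ\dots\circ\psi_{d,q_d(x)}\big)(h(x)),\qquad q_j\in Q_j,\ h\in H.$$

**Corollary 2.** *For every depth $d$ and every sample $S$,*

$$\widehat{\mathfrak R}_S(\mathcal H)\le\widehat{\mathfrak R}_S(H)+\sum_{j=1}^d\Delta_j\,\widehat{\mathfrak R}_S(Q_j).$$

*Proof.* The map $(\Delta_jq,y)\mapsto\psi_{j,q}(y)$ is 1-Lipschitz for the $\ell_1$ norm on $\{0,\Delta_j\}\times I$. This set has no surrounded point. Apply Theorem 1(b) at each node. □

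A direct application of Maurer's inequality multiplies the right side by $\sqrt{2(d+1)}$. The corollary covers, for example, nodes that either leave the score alone or soft-threshold it toward zero.

Taking $I=[-1,1]$, $\psi_{j,1}(y)=y$ and $\psi_{j,0}=0$ gives the path families of [5, Section 3.2] and removes the factor two from their bound. That special case can also be obtained by the coordinate-by-coordinate method of [12, 13].

The resulting bound is attained. Split the sample into blocks $0,\dots,d$. Let $H$ realize all sign patterns on block $0$, let $Q_j$ realize all binary patterns on block $j$, and let every function equal 1 outside its own block. The complexities then add exactly.

### 4.2 Soft node questions

Now let the questions take values in $[0,1]$, and let the leaf selector combine them with an associative conjunction. Two standard families of such conjunctions are those of Mayor–Torrens and Dubois–Prade [8]:

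$$T_c(u,v)=\max\big(0,\min(u,v,u+v-c)\big),\qquad T'_c(u,v)=\frac{uv}{\max(u,v,c)} .$$

Both are 1-Lipschitz in each argument and equal $uv$ when either argument is 0 or 1. Let $\mathcal S$ be the family of conjunctions of $q_1,\dots,q_d$ with $q_j\in Q_j$.

**Theorem 3.** *Let $0<c<1$ and $d\ge2$. For each of $T_c$ and $T'_c$, there are a sample and families $Q_j$ of $[0,1]$-valued questions, each with at most three values, such that*

$$\widehat{\mathfrak R}_S(\mathcal S)>1.017\sum_{j=1}^d\widehat{\mathfrak R}_S(Q_j).$$

*For $T_0$ and $T_1$, the bound $\widehat{\mathfrak R}_S(\mathcal S)\le\sum_j\widehat{\mathfrak R}_S(Q_j)$ holds for all families of $[0,1]$-valued questions.*

*Proof.* Apply Lemma 1 to $\phi(s,t)=\max(s,t,s+t)$. Let $X$ and $Y$ each equal $8$ with probability $1/4$ and $-1$ otherwise. Then $Z$ equals $16$, $8$ and $-1$ with probabilities $1/16$, $6/16$ and $9/16$, and

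$$\frac{\Gamma}{\mathbb EX^2+\mathbb EY^2}=\frac{649/16-\frac12(55/16)^2}{67/2}=\frac{17743}{17152}>1.017^2 .$$

We obtain a family $\mathcal P$ that strictly violates (2) for $C=1.017$, with coordinate families $F_1,F_2$ taking values in $\{-1,0,8\}$.

For $s,t\in\{-1,0,8\}$ and small $\epsilon>0$, direct substitution gives

$$T_c(c-\epsilon s,c-\epsilon t)=c-\epsilon\phi(s,t),\qquad \big|T'_c(c-\epsilon s,c-\epsilon t)-(c-\epsilon\phi(s,t))\big|\le\frac{64\epsilon^2}{c}.$$

Set $Q_1=c-\epsilon F_1$, $Q_2=c-\epsilon F_2$, and $Q_j=\{1\}$ for $j>2$. For either conjunction,

$$\widehat{\mathfrak R}_S(\mathcal S)\ge\epsilon\,\widehat{\mathfrak R}_S(\phi\circ\mathcal P)-\frac{64\epsilon^2}{c},\qquad \sum_j\widehat{\mathfrak R}_S(Q_j)=\epsilon\big(\widehat{\mathfrak R}_S(F_1)+\widehat{\mathfrak R}_S(F_2)\big).$$

The first claim follows for small $\epsilon$.

For the second, write $T_0(u,v)=\frac12(u+v)-\frac12|u-v|$ and $T_1(u,v)=(u+v-1)_+$. Scalar contraction, used as in [5], and induction on $d$ finish the proof. □

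### 4.3 Nodes with many children

For wider gates, losses can multiply along a tree. The construction uses product codes; see [11] for the standard coding facts below.

**Theorem 4.** *Suppose there is a binary linear code of length $b$, dimension $r\ge1$ and minimum distance $\delta$. For every $n\ge1$, the complete $b$-ary tree of depth $n$ admits point-dependent gates, binary leaf families $H_k$ and a sample $S$ such that the family $\mathcal T$ computed at the root satisfies*

$$\widehat{\mathfrak R}_S(\mathcal T)\ge\Big(\frac{\delta\sqrt r}{b}\Big)^n\sum_k\widehat{\mathfrak R}_S(H_k)>0 .$$

*Proof.* Write $[b]=\{1,\dots,b\}$. View the code as a set $\mathcal C\subseteq\{\pm1\}^b$, with coordinates ordered so that the first $r$ take all sign patterns. Index the leaves by $[b]^n$, and let each leaf family consist of the constants $\pm1$. Let the sample be $[r]^n$. Each leaf family then has positive complexity at most $r^{-n/2}$.

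A node at height $t$ is indexed by $(j_{t+1},\dots,j_n)$, and its children are obtained by prepending $j_t\in[b]$. At the sample point $(i_1,\dots,i_n)$, its gate sends $\delta^{t-1}a$ to $\delta^ta_{i_t}$ for each $a\in\mathcal C$. Distinct inputs of this form are at $\ell_1$ distance at least $2\delta^t$, and their outputs differ by at most $2\delta^t$. So this map extends to a gate.

Assign to the leaves an array $w$ all of whose axis-parallel lines belong to $\mathcal C$. By induction, the node above outputs

$$\delta^t\,w(i_1,\dots,i_t,j_{t+1},\dots,j_n).$$

Every sign pattern on $[r]^n$ extends to such an array, by encoding along one axis at a time. Hence $\widehat{\mathfrak R}_S(\mathcal T)\ge\delta^n$, whereas $\sum_k\widehat{\mathfrak R}_S(H_k)\le b^nr^{-n/2}$. □

The Reed–Muller code with $(b,r,\delta)=(16,5,8)$ gives a loss of $(5/4)^{n/2}$. For large $b$, the Gilbert–Varshamov bound provides $\delta\ge b/4$ and $r\ge b/6$. With $l=b^n$ leaves, the loss is then at least $l^{1/2-\log_b10}$. Maurer's inequality bounds it by $\sqrt{2l}$, so the exponent $1/2$ is approached as the arity grows.

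## 5 Conclusion

For two inputs, and up to rescaling of their values, additivity of Rademacher complexity holds for all Lipschitz gates exactly when the joint range has no surrounded point. Binary node questions therefore allow arbitrary 1-Lipschitz score updates with constant one at every depth. A third value in both inputs is enough to break additivity, even for standard soft conjunctions.

Two quantitative questions remain. We have not determined $C(\mathbb R^2)$, which lies in $(1.056,2]$. We also do not know whether losses from two-input gates can grow without bound along a tree, as they do for sixteen inputs.
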